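# Small Anonymity Sets Suffice for Multi-Message Shuffled Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols in the multi-message shuffled (MMS) model of differential privacy assume shufflers that mix the messages of all $n$ clients. We determine what is possible in one round when each shuffler mixes at most $g$ messages. First, a full shuffler for messages of polylogarithmic length, drawn from an alphabet of size $A$, can be emulated with $(1+\min\{A,n\}/g)\,n^{o(1)}$ bits per client, and $\min\{A,n\}/(5g)$ bits are necessary. The emulation has negligible statistical error and uses no shared secrets. It stays secret when half of the clients and polylogarithmically many shufflers collude with the server. Anonymity sets therefore have to scale with the message alphabet and not with the population. Second, we characterize private mean estimation of $d$-dimensional vectors for every $g\ge2$. Up to logarithmic factors, the optimal mean squared error with $b\lesssim d$ bits per client is
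$$\min\Big\{1,\ \frac{d}{nb}+\frac{d}{n^2\epsilon^2}\max\Big\{1,\frac{d}{bg}\Big\}\Big\}.$$
The known communication costs of shuffling and of secure aggregation are the two endpoints of this formula.

## I. Introduction

A server in federated learning (FL) trains a model by repeatedly averaging updates from $n$ clients. The clients want differential privacy (DP) against the server, and their uplinks carry few bits. Shuffling [1], [2] meets both needs, but under a strong assumption: each shuffler must collect a message from every client and hide where all of them came from. This paper asks how much of that anonymity is needed.

**Private distributed mean estimation (DME):** The basic task is to average $n$ vectors from the unit ball of $\mathbb R^d$. A trusted server achieves mean squared error (MSE) about $d/(n^2\epsilon^2)$. When this is below one, matching it with secure aggregation (SecAgg) takes about $d$ bits per client [3]. Girgis and Diggavi [4] showed that parallel shufflers achieve MSE about $d/(nb)+d/(n^2\epsilon^2)$ with $b<d$ bits. Shuffling thus lowers the cost to about $\min\{d,n\epsilon^2\}$ bits.

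**Anonymity sets:** Every shuffler in [4] mixes the whole population. Suppose a shuffler can mix only $g$ messages. Running the protocol separately on $n/g$ groups multiplies the privacy term by $n/g$, because every group needs its own noise. The groups may overlap, however, and a client may correlate what it sends to different groups. The question is how far this makes up for the missing anonymity.

**Contributions:**

- We emulate a full shuffler by one layer of shufflers of size $g$ (Theorem 1). The emulation applies to every MMS protocol. Its overhead is polylogarithmic once $g\ge A^{1+\eta}$ for a constant $\eta>0$, however large $n$ is.
- We show that its cost is optimal up to a factor $n^{o(1)}$ (Theorem 2). Anonymity and bandwidth can be exchanged at a fixed product $bg$.
- We determine the privacy-communication-accuracy trade-off of DME for every $g$, up to logarithmic factors (Theorems 3 and 4). Central accuracy costs $\tilde\Theta(\min\{d,n\epsilon^2\}+d/g)$ bits. The cost in [4] is therefore attainable exactly when $g\gtrsim d/(n\epsilon^2)$.

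The main idea is to hide separately *what* a client writes and *where* it writes. Values can be hidden across the whole population by masks that cancel, and this needs only shufflers of size two. Addresses are hidden among decoys inside one small shuffler. Decoys alone leak a noticeable amount. We therefore encode the true address as points on a random curve, which cancels all low-order terms of the likelihood ratio. The converses use the fact that a client can influence only $gb$ bits of the server's view.

### A. Related Work

*Private DME:* Chen et al. [5] also obtained the full-shuffler trade-off, through amplification by secret coordinate sampling. Asi et al. [6] proved that unbiased protocols need $\Omega(\min\{d,n\epsilon^2\}/\log n)$ messages for central accuracy. PREAMBLE [7] hides the sampled coordinates using two servers and computational assumptions. Our DME protocol uses secret sampling as in these works, the bit-plane reduction of [4], and Poisson noise as in [8]. Its converse combines fingerprinting with Beta priors [9], [10] and the conditioning argument of [11]. The term $d/(nb)$ in the converse is classical [12].

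*Building shufflers:* Split-and-mix [13], [14] turns shuffling into secure summation. Secure summation gives back a shuffler at a cost linear in $n$ [15], [16]. The case $g=2$ of Theorem 1 essentially follows from these ideas; the saving of a factor $g$ is the new part. Our proof of Theorem 2 is close to the entropy bound for secure histograms in [17].

Random curves come from private information retrieval [18], and retrieval in reverse is used for anonymous writing in [19]. Ishai et al. [20] send retrieval queries through a full shuffler and obtain inverse-polynomial security. Our decoys are a privacy blanket [21]. Tenenbaum et al. [22] restrict the number of concurrent shufflers in a streaming setting. We know of no earlier characterization of communication in terms of shuffler size.

**Paper organization:** Section II collects tools and Section III defines the model. Section IV states the results, and Section V describes the protocols. Complete proofs are in the appendices.

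## II. Preliminaries

### A. Privacy Definitions

**Definition 1 (DP).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]+\delta$ for all events $S$ and all inputs $x,x'$ that differ in one client.

**Lemma 1 (Advanced composition [23]).** Let $\epsilon_0\le1$ and $\tau>0$. Together, $s$ independent $(\epsilon_0,\delta_0)$-DP mechanisms are $(\epsilon_0\sqrt{2s\tau}+2s\epsilon_0^2,\ s\delta_0+e^{-\tau})$-DP.

Distance always means total variation distance, which is at most $\frac12\sqrt{\chi^2}$. A mechanism that is within $\xi$ of an $(\epsilon,\delta)$-DP mechanism on every input is $(\epsilon,\delta+(1+e^\epsilon)\xi)$-DP. A binomial or Poisson variable with mean at most $\mu$ exceeds $6\mu+\tau$ with probability at most $2^{-\tau}$. The letters $c,C$ denote positive absolute constants.

### B. Split-and-Mix

Fix a prime $q$ and an integer $\tau\ge1$, and put $\ell=\lceil\log_2q\rceil+3\tau+1$. Two parties each split an element of $\mathbb F_q$ into $\ell$ uniformly random additive shares. Their $j$-th shares go to the $j$-th of $\ell$ shufflers. A shuffler is *exposed* if it also reveals the origin of each message.

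**Lemma 2 (after [13]).** If at most $\tau$ shufflers are exposed, any two input pairs with the same sum give views within $2^{-\tau}$.

A proof is included in Appendix A.

## III. Problem formulation

**$g$-MMS model:** Let $2\le g\le n$. A protocol first draws a public *wiring*, independently of the data. The wiring lists the shufflers. Each has a message length and at most $g$ seats, and each seat is assigned to a client. A client may hold several seats.

Using its input and private coins, each client puts one message in each of its seats, sending at most $b$ bits in total. The server's *view* consists of the wiring and the multiset of messages at each shuffler. There is one round, and shufflers do not communicate with each other. The model of [4] has $g=n$.

**Privacy:** A protocol is $(\epsilon,\delta)$-DP if its view is. For a set $\mathcal H$ of honest clients, the $\mathcal H$-*view* is the view with all other clients' messages removed. This is what the server learns by colluding with those clients. The protocol is *robustly* DP if the $\mathcal H$-view is DP for every fixed $\mathcal H$ with $|\mathcal H|\ge n/2$.

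**Emulation:** Each client holds a symbol from an alphabet of size $A\ge2$. A protocol *emulates a shuffler with error* $\xi$ if:

1. the server recovers the multiset of symbols with probability at least $1-\xi$; and
2. inputs with the same multiset give views within $\xi$.

The emulation is *$\sigma$-robust* if inputs with the same multiset on $\mathcal H$ give $\mathcal H$-views within $\xi$. This must hold for every fixed $\mathcal H$ with $|\mathcal H|\ge n/2$, even when $\sigma$ shufflers, chosen after seeing the wiring, are exposed.

**DME:** Client $i$ holds $\mathbf x_i\in\mathbb R^d$ with $\|\mathbf x_i\|_2\le1$. The server outputs $\hat{\mathbf x}$, and
$$\mathsf{MSE}=\sup_{\mathbf x_1,\dots,\mathbf x_n}\mathbb E\Big\|\hat{\mathbf x}-\frac1n\sum_i\mathbf x_i\Big\|_2^2 .$$

## IV. Overview and main theoretical results

### A. Emulating a full shuffler

**Theorem 1 (Emulation).** Let $\eta\in(0,1]$ and let $\sigma\ge\log_2(4nA)$ be an integer. There is a $\sigma$-robust $g$-MMS emulation with error $2^{-\sigma}$ and
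$$b\le\sigma^{C/\eta}\Big(1+\frac{\min\{A,n\}^{1+\eta}}{g}\Big).$$

For $\sigma=\mathrm{polylog}(n)$, the choice $\eta=1/\sqrt{\log_2 n}$ gives $b\le(1+\min\{A,n\}/g)\,n^{o(1)}$.

**Remark 1 (All MMS protocols).** Take any $(\epsilon,\delta)$-DP protocol that uses $K$ full shufflers, and emulate each one. The new view can be simulated within $K2^{-\sigma}$ from the old one, by running the emulations on the sorted messages. The new protocol is therefore $(\epsilon,\delta+(1+e^\epsilon)K2^{-\sigma})$-DP. Its output is unchanged except with probability $K2^{-\sigma}$.

**Theorem 2 (Lower bound for emulation).** Every $g$-MMS emulation with error at most $1/20$ has $bg\ge\min\{A,n\}/5$.

### B. Bounded $\ell_2$-norm vectors

For real $b>0$, define
$$\Psi(b,g)=\min\Big\{1,\ \frac d{nb}\,\mathbb 1[b<d]+\frac{d}{n^2\epsilon^2}\max\Big\{1,\frac d{bg}\Big\}\Big\}.$$

**Theorem 3 (DME).** Let $0<\epsilon\le1$ and $0<\delta\le1/2$. There is $L\le\log^C(2nd/(\epsilon\delta))$ such that, for every $b\ge L$, some robustly $(\epsilon,\delta)$-DP $g$-MMS protocol with $b$ bits per client has
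$$\mathsf{MSE}\le L\,\Psi(b/L,g).$$

**Theorem 4 (Lower bound for DME).** Let $0<\epsilon\le1$ and $\delta\le\epsilon^2/(32d)$. Every $(\epsilon,\delta)$-DP $g$-MMS protocol with $b$ bits per client, biased or not, has
$$\mathsf{MSE}\ge c\,\Psi(52b,g).$$

**Remark 2 (Comparison with shuffling and SecAgg).** Suppose $d$ is below $n^2\epsilon^2$ by more than logarithmic factors. Central accuracy then costs $\tilde\Theta(\min\{d,n\epsilon^2\}+d/g)$ bits. At $g=n$ this is the cost in [4], and at $g=2$ it is the SecAgg cost in [3]. When $d\le n\epsilon^2$, shufflers of size two already attain the full-shuffler cost.

**Remark 3 (Scope).** We do not know whether the exponent $1+\eta$ in Theorem 1 can be replaced by $1$ at polylogarithmic overhead. Logarithmic factors have not been optimized. Accuracy assumes that all clients follow the protocol, while privacy needs this only of $\mathcal H$. Neither lower bound assumes robustness.

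## V. Proof outlines

Both protocols are built from the same two components. Throughout, at most $\tau$ shufflers are exposed.

### A. Boxes

A *box* has $r\ge2$ writers and at most $a$ addresses. Each writer writes one element of $\mathbb F_q$ at one address. The *address record* of a box lists the number of honest writers at each address. If one of the box's shufflers is exposed, the record lists the address of every honest writer.

**Lemma 3 (Boxes).** Suppose $r\le g$ or $a=1$. A box can be implemented so that the server learns the sum at each address. Each writer sends $\ell\lceil\log_2(aq)\rceil$ bits if $a\ge2$, and at most $r\ell\lceil\log_2q\rceil$ bits if $a=1$. The $\mathcal H$-view can be simulated within $r2^{-\tau}$ from the address record and the honest sum at each address.

### B. Masks and helpers

A *cell* is a pair (box, address). Let $\Phi$ be a linear map on vectors indexed by cells, and let $\mathcal K$ span its kernel. For each $z\in\mathcal K$ we appoint a committee of $\tau$ *mask helpers*. Each draws a uniform $u\in\mathbb F_q$ and writes $u\,z[e]$ in every cell $e$ in the support of $z$. Let $w$ be the vector of cell sums of all other writes, and let $w_{\mathcal H}$ be its honest part. Let $S$ bound the total number of writers.

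**Lemma 4 (Masks).** The server can compute $\Phi w$. If every committee has an honest member, the $\mathcal H$-view can be simulated within $S2^{-\tau}$ from $\Phi w_{\mathcal H}$ and the address records.

Every box also has $R\ge12\tau$ *decoys*. These are helpers that write $0$ at a private uniform address.

Each helper role goes to an independent uniformly random client. Given a bound $\mu n$ on the number of roles, the protocol aborts publicly if some client receives more than $6\mu+\tau$ of them. Call the wiring *good* if there is no abort, every committee has an honest member, and every box has at least $R/4$ honest decoys. For $|\mathcal H|\ge n/2$, Hoeffding's inequality and a union bound give
$$\Pr[\text{wiring is not good}]\le(n+S)2^{-\tau}.\tag{1}$$

### C. Putting things together

For emulation, choose integers $h,m$ with $h^m\ge A$. Put $k=2\tau mh$ and take a prime $q>k$. Embed the alphabet in $G^m$, where $G=\{0,\dots,h-1\}\subset\mathbb F_q$. Let $(P_u)_{u\in G}$ be the Lagrange basis on $G$, and define
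$$\phi(y)=\Big(\prod_{t=1}^mP_{x_t}(y_t)\Big)_{x\in G^m},\qquad y\in\mathbb F_q^m .$$
For $x\in G^m$, the vector $\phi(x)$ is the unit vector $e_x$. If $\gamma:\mathbb F_q\to\mathbb F_q^m$ is a curve of degree at most $2\tau$, then $\phi\circ\gamma$ has degree below $k$. Hence there are fixed coefficients $\lambda_j$ with
$$\phi(\gamma(0))=\sum_{j=1}^k\lambda_j\phi(\gamma(j)).\tag{2}$$

> **Algorithm 1: Histogram modulo $q$**
>
> 1. Partition $\mathbb F_q^m$ into $\lceil q^m/a\rceil$ *windows* of size at most $a$. Partition the clients into $\lceil n/R\rceil$ groups of size at most $R=8ak$.
> 2. Create a box for each group, each $j\in[k]$ and each window. Its addresses are the points of the window.
> 3. Client $i$ draws a uniform curve $\gamma$ of degree at most $2\tau$ with $\gamma(0)=x_i$, and sets $y_j=\gamma(j)$.
> 4. For each $j$, the client writes once in each of its group's boxes with index $j$. In the window containing $y_j$, it writes $\lambda_j$ at $y_j$. In every other window, it writes $0$ at a uniform address.
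> 5. Add decoys. Add masks for the map $\Phi$ that sends each cell with address $y$ to $\phi(y)$. The server outputs $\Phi w$.

By (2), the output is $\sum_ie_{x_i}$ modulo $q$. The next lemma is the key step.

**Lemma 5 (Addresses are hidden).** For a good wiring, the address records of Algorithm 1 are jointly within $n2^{-\tau/2}$ of a distribution that does not depend on the inputs.

In DME the addresses are random coordinates, independent of the data. No curves are needed, which removes the exponent $\eta$. We first treat inputs in $\{0,1\}^D$, with $a\mid D$ and $sa\le D$.

> **Algorithm 2: Mean of binary vectors**
>
> 1. Partition $[D]$ into windows of size $a$. Publicly assign each client $s$ distinct uniformly random windows.
> 2. Split the clients of each window into as few groups of size at most $R=12\tau a$ as possible. Create a box for each group, and at least one box for each window.
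> 3. In each of its $s$ boxes, client $i$ privately draws a uniform address $y$ and writes $x_i[y]$.
> 4. For each coordinate $y$, a committee of $\tau$ helpers writes independent $\mathrm{Poi}(\Lambda)$ values at $y$ in the first box of its window. Here $\Lambda=1600s\tau^2/(a\epsilon^2)$.
> 5. Add decoys. Add masks for the map $\Phi$ that sums the cells with the same address.
> 6. The server reads $(\Phi w)[y]$ in $\{0,\dots,q-1\}$ and outputs $\frac D{ns}((\Phi w)[y]-\tau\Lambda)$, clipped to $[0,1]$.

For the converses, let $Y$ be the view. Let $W_i$ consist of the wiring and the outputs of the shufflers where client $i$ has no seat. Then $W_i$ is generated without using the input of client $i$. The remaining shufflers output at most $gb$ bits, so
$$H(Y\mid W_i)\le gb\ \text{bits}.\tag{3}$$
For DME, privacy and accuracy force the server's estimate to change substantially when those outputs are withheld. Inequality (3) limits that change.

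## Appendix A. Split-and-mix, boxes and masks

**Proof of Lemma 2.** The exposed shares are uniform whatever the inputs, so condition on them. The remaining $\ell'\ge\ell-\tau$ shares of the two parties are uniform sharings of some values $v$ and $T-v$. The total $T$ is the same for both input pairs.

Present each shuffler's two messages in random order, using swap bits $\beta\in\{0,1\}^{\ell'}$. Let $f_\beta$ be the linear form on $\mathbb F_q^{2\ell'}$ that sums the first party's positions. Relative to the uniform distribution on vectors with total $T$, the view has density $\mathbb E_\beta\,q\,\mathbb 1[f_\beta=v]$.

Unless $\beta'$ equals $\beta$ or its complement, the forms $f_\beta$, $f_{\beta'}$ and the total are linearly independent. The second moment of the density is therefore at most $1+2q2^{-\ell'}$. By the triangle inequality, the two views are within $\sqrt{2q2^{-\ell'}}\le2^{-\tau}$. ∎

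**Proof of Lemma 3.** For $a\ge2$, use $\ell$ shufflers with $r$ seats. Each writer splits its value into $\ell$ shares and sends (address, $j$-th share) to shuffler $j$.

For $a=1$, each writer splits its value into $r-1$ uniform additive parts, one for each other writer. Each pair of writers then runs split-and-mix on the parts meant for each other. In both cases the server obtains the sums by adding shares, and the costs are as stated.

Take two honest inputs with the same record and the same sums. We may assume that their addresses agree writer by writer. This is automatic if $a=1$ or a shuffler is exposed. Otherwise, permuting the honest writers does not change the view.

One input can now be turned into the other by at most $r$ transfers of value between two honest writers with the same address. For $a=1$, couple the splits so that a transfer changes only the two parts belonging to that pair. By Lemma 2, each transfer moves the view by at most $2^{-\tau}$. The simulator runs the box on any input consistent with the record and the sums. ∎

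**Proof of Lemma 4.** The masks lie in $\ker\Phi$, so applying $\Phi$ to the cell sums gives $\Phi w$. If every committee has an honest member, the honest masks add up to a uniform element of $\ker\Phi$, independent of all other writes. Given those writes, the honest cell sums are uniform on $\Phi^{-1}(\Phi w_{\mathcal H})$. Sample them from this coset and apply Lemma 3 to every box. ∎

## Appendix B. Proof of Theorem 1 (Emulation)

First suppose $A\le4n$. Let $\tau=C_1\sigma$ for a large integer constant $C_1$, and set
$$h=\min\{A,\lceil\tau^{3/\eta}\rceil\},\qquad m=\lceil\log_hA\rceil\le\sigma .$$
Run Algorithm 1 independently for each of the first $\sigma$ primes above $k$. Their product exceeds $n$, so the Chinese remainder theorem recovers the histogram.

By Chebyshev's bounds, each of these primes satisfies $q\le C(k+\sigma^2)\le\tau^3h$. We have $h^{m-1}<A$, and $\tau^3\le h^\eta$ whenever $m\ge2$. Therefore
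$$M:=q^m\le\tau^3h\,A^{1+\eta}.\tag{4}$$

### A. Communication bound

Order the cells with address $y$, and let $[y]$ be the unit vector of the first one. Let $\mathcal K$ contain:

- the difference of every two consecutive cells with the same address;
- for each $y\notin G^m$, the vector $[y]-\sum_{u\in G}P_u(y_t)\,[y^{t\to u}]$. Here $t$ is the first coordinate with $y_t\notin G$, and $y^{t\to u}$ is $y$ with that coordinate set to $u$.

These vectors lie in $\ker\Phi$, because $\phi$ has degree below $h$ in each variable. Modulo them, every vector reduces to a combination of the $[x]$ with $x\in G^m$, on whose span $\Phi$ is injective. So $\mathcal K$ spans the kernel. Each support has at most $h+1$ cells, and each cell lies in at most $mq+3$ supports.

A box therefore has at most $a\kappa$ writers, where $\kappa=16k+(mq+3)\tau$. Choose
$$a=\max\{1,\min\{M,\lfloor g/\kappa\rfloor\}\}.$$
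Then Lemma 3 applies, and the number of windows is $B=\lceil M/a\rceil\le1+2\kappa M/g$.

Each client makes $kB$ data writes. Since $a\le n$, the number of helper roles is at most $a\kappa\lceil n/R\rceil kB\le2n\kappa kB$. So we take $\mu=2\kappa kB$. Each role makes at most $h+1$ writes, and each write costs $(\tau h)^{O(1)}$ bits. Summing over the primes and using (4),
$$b\le(\tau h)^{O(1)}(1+M/g)\le\sigma^{C/\eta}(1+A^{1+\eta}/g).$$

### B. Proof of Lemma 5

For one honest client at a time, replace $(y_1,\dots,y_k)$ by independent uniform points. After all replacements, the records do not depend on the inputs. We show that each replacement costs at most $2^{-\tau/2}$. The other writers' addresses are independent of this client's addresses and of the decoys' addresses. So it suffices to consider the records formed by this client and the honest decoys in its boxes.

Let $E$ be the set of indices $j$ for which one of the client's boxes has an exposed shuffler. Then $|E|\le\tau$. Any $2\tau$ of the curve points are independent and uniform. Hence $(y_j)_{j\in E}$ and the records with those indices have the same law before and after the replacement. Condition on them. Any $\tau$ of the remaining points are still independent and uniform.

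Let $Q$ be the law of the remaining records after the replacement. Under $Q$, all addresses are independent and uniform in their windows. Fix $j\notin E$ and a point $y$ whose window has size $a'$. Let $N\ge R/4$ count the client and the honest decoys in that box, and let $N_y$ count those at address $y$.

By Bayes' rule, the records with index $j$, given $y_j=y$, have the following density relative to $Q$:
$$1+u_j(y):=a'N_y/N .$$
For every outcome, $u_j$ sums to zero over each window. Under $Q$, the random functions $u_j$ are independent, with
$$\mathbb E_Qu_j(y)=0,\qquad \mathbb E_Qu_j(y)^2\le\frac aN\le\frac1{2k}.$$

Before the replacement, the remaining records have density
$$\mathbb E_{y}\prod_{j\notin E}\big(1+u_j(y_j)\big)=\sum_{T\subseteq[k]\setminus E}U_T,\qquad U_T=\mathbb E_y\prod_{j\in T}u_j(y_j).$$
Here $U_\emptyset=1$. For $1\le|T|\le\tau$, the points indexed by $T$ are independent and uniform, so $U_T=0$ identically. The $U_T$ are orthogonal under $Q$, and Jensen's inequality gives $\mathbb E_QU_T^2\le(2k)^{-|T|}$. Thus
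$$\chi^2\le\sum_{t>\tau}\binom kt(2k)^{-t}\le2^{-\tau}.$$
The replacement therefore costs at most $2^{-\tau/2}$. ∎

### C. Secrecy

By (2), $\Phi w_{\mathcal H}$ depends only on the honest multiset. The number of writers is $(n\tau)^{O(1)}$, since $h\le A\le4n$. Combine (1) with Lemmas 4 and 5, and sum over the primes. Inputs with the same honest multiset then give $\mathcal H$-views within $(n\tau)^{O(1)}2^{-\tau/2}$. Since $n\le2^\sigma$, this is at most $2^{-\sigma}$ for large $C_1$. The same bound covers the abort probability.

### D. Large alphabets

Now let $A>4n$. We hash into buckets, in the spirit of [16]. Each client appends a random $3\sigma$-bit nonce to its symbol, giving a string of at most $4\sigma$ bits. In each of $3\sigma$ repetitions, it picks a uniform bucket in $[2n]$. For every repetition and bit position, run the emulation above on the pairs (bucket, bit). These calls have alphabet size $4n$, and we give them parameter $5\sigma$.

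The histograms identify the buckets with one occupant and spell out that occupant's string. A client is alone in a given repetition with probability at least $1/2$. So, except with probability $(n+n^2)2^{-3\sigma}$, every string is recovered and all nonces are distinct. The strings then determine the multiset.

Given two inputs with the same honest multiset, permute the nonces and buckets along with the symbols. Every call then receives the same honest multiset. There are at most $12\sigma^2$ calls, so the total error is at most $2^{-\sigma}$ and the cost is as claimed. ∎

## Appendix C. Proof of Theorem 3 (DME)

Kashin's representation [24] gives a matrix $U\in\mathbb R^{d\times2d}$ of operator norm at most $1$ and an absolute constant $K$ with the following property. Every vector in the unit ball equals $\frac K{\sqrt d}U(2z-\mathbf 1)$ for some $z\in[0,1]^{2d}$.

Keep $\lceil\log_2n\rceil$ binary digits of each coordinate of $z$, which changes it by at most $1/n$. Pad the digits to a binary vector whose length $D=O(d\log n)$ is a power of two. The digit weights sum to at most one. So if each binary coordinate's mean is estimated with MSE at most $v$, then $\mathsf{MSE}\le16K^2(v+n^{-2})$.

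Let $\tau=\lceil C_1\log(2nd/(\epsilon\delta))\rceil$ and $s=\min\{D,\lfloor b/(C_2\tau^4)\rfloor\}$, for large constants $C_1,C_2$. Let $L$ be a sufficiently large fixed power of $\tau$. Then $s\ge1$, and $s<D$ implies $b/L<d$.

If $D>ns$, then $L\Psi(b/L,g)\ge1$ and the server can output $0$. Otherwise run Algorithm 2, with output $0$ on abort. Take $a$ to be the largest power of two not exceeding
$$\max\{1,\min\{g/(27\tau),D/s\}\},$$
and take $q$ to be the least prime above $n+6\tau\Lambda+\tau$.

### A. Communication bound

The kernel of $\Phi$ is spanned by differences of consecutive cells with the same address. A box thus has at most $2R+2\tau a+\tau a=27\tau a$ writers, so Lemma 3 applies.

There are at most $ns/R+D/a$ boxes, each with at most $15\tau a$ helper writers. Since $D\le ns$, we may take $\mu=17\tau s$. Each client makes $O(\tau s)$ writes of $O(\tau^3)$ bits each. This is at most $b$ for large $C_2$.

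### B. Privacy

Fix a good wiring and an honest client with binary input $x$. By Lemma 4, it suffices to analyze the records and $\Phi w_{\mathcal H}$. These are a post-processing of the following data for each of the client's $s$ windows:

- the address counts $(N_y)$ of the client and the honest decoys in its box;
- the values $C_y=x[y]\,\mathbb 1[J=y]+C_y^0$, where $J$ is the client's address and $C^0_y$ is one honest Poisson value.

The windows are independent, so fix one. The law of the counts does not depend on $x$. Their total is $N\ge3\tau a$. By Chernoff's bound, $p_y:=N_y/N\le2/a$ for all $y$, except with probability $ae^{-\tau}$.

Given the counts, $\Pr[J=y]=p_y$. Relative to independent Poisson variables, $(C_y)$ therefore has density
$$L_x=1+\sum_yp_y\,x[y]\,(C_y/\Lambda-1).$$
Put $\rho=\sqrt{\tau/(a\Lambda)}=\epsilon/(40\sqrt{s\tau})$. For any fixed binary $x'$, the sum $\sum_yp_yx'[y](C_y^0-\Lambda)$ has variance at most $2\Lambda/a$ and weights at most $2/a$. Bernstein's inequality for Poisson variables shows that, on input $x$ and with probability at least $1-2e^{-\tau}$,
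$$|L_{x'}-1|\le2\rho+\frac{2(\tau+1)}{a\Lambda}\le4\rho .$$

Apply this to $x$ and to an alternative input $x'$. It gives $|\ln(L_x/L_{x'})|\le12\rho$, so each window is $(12\rho,(a+4)e^{-\tau})$-DP. By Lemma 1, the total privacy parameter is at most
$$12\rho\sqrt{2s\tau}+288s\rho^2\le\epsilon .$$
All failure probabilities and simulation errors, including (1), contribute at most $\delta$ for large $C_1$.

### C. MSE bound

Each client reports a given coordinate independently with probability $s/D$. An abort or a wrap-around modulo $q$ has probability at most $n^{-2}$. Hence
$$v\le\frac1n\Big(\frac Ds-1\Big)+\frac{1600\,\tau^3D^2}{n^2\epsilon^2sa}+\frac1{n^2}.$$
We have $sa\ge\min\{sg/(54\tau),D/2\}$ and $D=O(\tau d)$. Either $s=D$ and the first term vanishes, or $s\ge b/(2C_2\tau^4)$ and $b/L<d$. In both cases $\mathsf{MSE}\le L\Psi(b/L,g)$. ∎

## Appendix D. Proofs of Theorem 2 and Theorem 4 (Lower bounds)

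### A. Emulation

Entropies here are in bits. Let $K=\min\{n,\lfloor A/2\rfloor\}\ge\min\{A,n\}/3$, and let $Z$ be uniform on $\{0,1\}^K$. The first $K$ clients hold the symbols $(j,Z_j)$, $j\in[K]$, in some order. The others hold a fixed symbol.

Let $P_j$ be the law of $(Z,Y)$ for an order in which client 1 holds $(j,Z_j)$. By secrecy, $P_j$ is within $1/20$ of $P_1$.

Under $P_j$, the bit $Z_j$ is independent of $(W_1,Z_{-j})$. So under $P_1$, every predictor of $Z_j$ from $(W_1,Z_{-j})$ errs with probability at least $9/20$. The binary entropy satisfies $h_2(p)\ge2\min\{p,1-p\}$. Hence, under $P_1$,
$$H(Z\mid W_1)\ge\sum_jH(Z_j\mid W_1,Z_{-j})\ge0.9K .$$
Correctness and Fano's inequality give $H(Z\mid Y)\le Kh_2(1/20)\le0.3K$. By (3), $gb\ge I(Z;Y\mid W_1)\ge0.6K$. ∎

### B. Mean estimation

Information here is in nats. Put $V=n^2\,\mathsf{MSE}$ and fix $1\le n'\le n$. Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw $X_1,\dots,X_{n'}\in\{\pm1\}^d$ with independent entries and mean $\theta$. Client $i\le n'$ holds $X_i/\sqrt d$, and the other clients hold $0$. Then $\hat\theta=n\sqrt d\,\hat{\mathbf x}/n'$ satisfies
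$$\mathbb E\|\hat\theta-\theta\|^2\le d\alpha,\qquad\alpha:=2V/n'^2+2/n'.$$
Steps 1–4 assume $\alpha\le1/12$.

For the analysis, introduce side samples $Z_t=(J_t,B_t)$, independent of everything else given $\theta$. Here $J_t$ is uniform in $[d]$, and $B_t\in\{\pm1\}$ has mean $\theta_{J_t}$. Write $Z^t$ for the first $t$ samples, and define
$$F_t=\mathbb E[\theta\mid Y,Z^t],\qquad F_t^{(i)}=\mathbb E[\theta\mid W_i,Z^t].$$

**Step 1: Accuracy forces correlation.** Fix a coordinate $j$. Let $N$ be the number of its side samples in $Z^t$, and let $B$ be their sum. Given $Z^t$, the variable $\theta_j$ has a rescaled Beta law with mean $\bar\theta=B/(N+2)$, and
$$(N+2)\operatorname{Var}(\theta_j\mid Z^t)=\mathbb E[1-\theta_j^2\mid Z^t].$$
Given $(Z^t,X,Y)$, its mean is $(B+\sum_iX_{ij})/(N+2+n')$. Therefore
$$\sum_i\mathbb E\,F_{t,j}(X_{ij}-\theta_j)=\mathbb E\,(N+2)F_{t,j}(\theta_j-\bar\theta)=\tfrac23-\mathbb E\,(N+2)(\theta_j-F_{t,j})^2 .$$
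Replacing $F_{t,j}$ by $\hat\theta_j$ can only increase the last expectation. Also, $N$ has mean $t/d$ and is independent of $(\theta,Y)$. Summing over $j$ gives, for $0\le t\le d/(6\alpha)$,
$$\sum_i\mathbb E\langle F_t,X_i-\theta\rangle\ge\tfrac23d-(t/d+2)\,d\alpha\ge d/3.\tag{5}$$

**Step 2: Privacy limits each client's share.** Let $\mu_i=\mathbb E[X_i-\theta\mid\theta,Y]$. We claim that
$$\mathbb E\|\mu_i\|^2\le7\epsilon^2.\tag{6}$$
Fix $\theta$. Let $f(x,y)$ be the density of $Y$ given $X_i=x$, relative to the law of $Y$. Let $\bar f$ be $f$ clipped to $[e^{-\epsilon},e^\epsilon]$. Put $u(y)=\mathbb E_x|f-\bar f|$, where $x$ has the law of $X_i$. Then $u\le2$, and DP gives $\mathbb Eu\le2\delta$. We have
$$\mu_i=\mathbb E_x(x-\theta)(\bar f-1)+\mathbb E_x(x-\theta)(f-\bar f).$$
The first term has norm at most $e^\epsilon-1$, because $\operatorname{Cov}(X_i\mid\theta)\preceq I$. The second has norm at most $2\sqrt d\,u$. So $\mathbb E\|\mu_i\|^2\le6\epsilon^2+32d\delta$, which proves (6).

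**Step 3: Small anonymity sets limit the correlation.** Given $\theta$, the input $X_i$ is independent of $(W_i,Z^t)$. Hence
$$\mathbb E\langle F_t,X_i-\theta\rangle=\mathbb E\langle F_t-F_t^{(i)},\mu_i\rangle .$$
By (5), (6) and Cauchy–Schwarz,
$$\sum_i\mathbb E\|F_t-F_t^{(i)}\|^2\ge\frac{d^2}{63\,n'\epsilon^2}.$$
Pinsker's inequality, applied to the next side sample, gives
$$I(Z_{t+1};Y\mid W_i,Z^t)\ge\frac1{2d}\,\mathbb E\|F_t-F_t^{(i)}\|^2 .$$
By the chain rule and (3), the left side summed over $t$ is at most $gb\ln2$. Summing over $i$ and over $0\le t\le d/(6\alpha)$ yields
$$n'gb\ln2\ge\frac{d^2}{756\,\alpha n'\epsilon^2}.$$

At $t=0$ we may instead subtract $\theta$ from $F_0$. Then (5) and (6) give $d/3\le n'\sqrt{7\epsilon^2d\alpha}$. Together, the two bounds give
$$\alpha\ge\frac Q{n'^2},\qquad Q:=\frac d{600\epsilon^2}\max\Big\{1,\frac d{gb}\Big\}.\tag{7}$$

**Step 4: Communication limits the correlation.** Take $n'=n$. Let $\Omega$ be all of the protocol's randomness, and let $M_i$ be the messages of client $i$. Given $(\theta,\Omega)$, the vectors $\nu_i=\mathbb E[X_i-\theta\mid\theta,\Omega,M_i]$ are independent and centered. By Pinsker's inequality and the independence of coordinates,
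$$\mathbb E\|\nu_i\|^2\le2I(X_i;M_i\mid\theta,\Omega)\le2b\ln2 .$$
So (5) gives $d/3\le\mathbb E\langle F_0-\theta,\sum_i\nu_i\rangle\le\sqrt{2\ln2\cdot nb\,d\alpha}$. Hence
$$\alpha\ge\frac d{13nb}.\tag{8}$$

**Step 5: Conclusion.** First let one client hold $\pm e_1$ and the others hold $0$. By DP, the sign of $\hat{\mathbf x}[1]$ is wrong with probability at least $(1-\delta)/(1+e)\ge1/4$ on one of these two inputs. Thus $V\ge1/4$.

By (7), for every $n'$ and without any assumption on $\alpha$,
$$2V+2n'\ge\min\{n'^2/12,\ Q\}.$$
Let $T=\min\{n,\sqrt Q\}$ and $n'=\lceil T\rceil$. If $T\ge100$, this gives $V\ge T^2/32$. Otherwise $V\ge1/4\ge cT^2$. In both cases,
$$\mathsf{MSE}\ge c\min\{1,Q/n^2\}.$$

Similarly, (8) gives $2\,\mathsf{MSE}+2/n\ge\min\{1/12,\ d/(13nb)\}$. If $52b<d$ and $n\ge48$, it follows that $\mathsf{MSE}\ge c\min\{1,d/(nb)\}$. For $n<48$, the same bound follows from $V\ge1/4$. Combining the two bounds gives $\mathsf{MSE}\ge c\,\Psi(52b,g)$. ∎
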